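\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Mo}{\mathbf{M}^{\circ}}
\newcommand{\Wone}{\mathrm{W}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\per}{per}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newenvironment{enumhypos}{\begin{enumerate}[label=(\textit{\roman*})]}{\end{enumerate}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

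\title{Gini, Hoover and Lorenz measures as costs of redistribution\\ when few statistics are public}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hoover index $H$ of a distribution of wealth is the least share of the total that has to be moved in order to reach equality. This article asks how much has to be moved when the distribution is not known to those who pay. People meet in committees of $k$. Each committee balances its own payments, which depend only on the wealths of its members and on $d$ published real statistics. Payments made in different committees are not netted. Throughout, the rule is anonymous and reaches exact equality for every distribution on $\R_+$ with finite nonzero mean, the statistics are continuous for the Wasserstein metric $\Wone$, and the payments are continuous in the published values.

The first part (sections~\ref{sec_schemes}--\ref{sec_two}) sets up the model and deals with pairs. With one statistic, whichever it is, the share moved is exactly the Gini index $G$ (theorem~\ref{thm_gini}). This answers a question of \cite{Mel24}. With two statistics the share can be lowered to $H$ for all distributions. Only one rule does so, and it requires the statistics to reveal the mean and $H$ itself (theorem~\ref{thm_hoover}).

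The second part (sections~\ref{sec_upper}--\ref{sec_mean}) deals with larger committees. With one statistic, the best worst-case ratio between the share moved and $H$ is exactly $1+1/\lfloor k/2\rfloor$ (theorems~\ref{thm_upper} and~\ref{thm_lower}). It is reached by publishing a moment of the gap between the Lorenz curve and the diagonal, measured in units of wealth. If the statistic is the mean, the best ratio is $2$ for every $k$, and the best worst-case share under the constraint $H=h$ is $h+h(1-h)^{k-1}$ (theorem~\ref{thm_mean}).
\end{abstract}

\paragraph{Introduction.} We keep the notations of \cite{Mel24}. The set $\M$ consists of the probability measures $\mu$ on $\R_+$ whose mean $m_\mu$ is finite and nonzero. We write $\Mo$ for $\M$ deprived of the Dirac masses. The quantile function of $\mu$ is $Q_\mu$, its Lorenz function is $L_\mu(p)=\frac1{m_\mu}\int_0^pQ_\mu$, and $\M$ carries the metric $\Wone(\mu,\nu)=\int_0^1|Q_\mu-Q_\nu|$. If $X,X'$ are independent with distribution $\mu$, the Gini and Hoover indexes are
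\[ G(\mu)=\frac{\Exp|X-X'|}{2m_\mu},\qquad H(\mu)=\frac{\Exp|X-m_\mu|}{2m_\mu}. \]
We drop $\mu$ from the notations when it is fixed. We use the following facts from \cite[theorems~3.3 and~3.10, proposition~4.2]{Mel24}. On $\Mo$,
\begin{equation}\label{eq_known}
G=2\int_0^1(p-L(p))\dd p,\qquad H=\max_{p}\,(p-L(p)),\qquad 0<H\le G<2H-H^2.
\end{equation}
Moreover $m$, $H$ and $L$ (for the uniform norm) are continuous on $\M$ \cite[propositions~5.2 and~5.5]{Mel24}.

In \cite[section~3.3.2]{Mel24}, Melot shows that $H$ is the optimal share of wealth to redistribute. He asks whether $G$ has an interpretation of the same kind, and expects that it does not. His Robin Hood, however, sees the whole population. \emph{What does equality cost if each payment is decided from a few individual wealths and a few published numbers?} As far as we know, this question has not been studied. We will see that $G$ is the answer in the simplest case, and that the inequality $G<2H$ is the first of a sequence of sharp bounds (theorem~\ref{thm_main}).

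Counting the real numbers that a continuous procedure must make public is an idea of Hurwicz \cite{Hur77} and Mount and Reiter \cite{MR74}. Reading $G$ as an average over encounters between two people is classical, see \cite{Pya76}. Appendix~\ref{app_history} gives more detail on what we borrow.

\part{Redistribution by pairs}

\section{Redistribution schemes and their cost}\label{sec_schemes}

We define the model for all committee sizes and state the main result. For a vector $\mathbf x$, we write $\mathbf x_{-i}$ for $\mathbf x$ without its $i$-th coordinate. The positive and negative parts of a number $a$ are $a_+$ and $a_-$.

\subsection{Definition and elementary properties}

\begin{definition}\label{def_scheme}
Let $k\ge2$ and $d\ge0$. A \emph{scheme of type $(k,d)$} consists of a continuous mapping $S:\M\to\R^d$ and, for each $s\in S(\Mo)$, a Borel function $\tau_s(x;\mathbf y)$ of $x\in\R_+$ and $\mathbf y\in\R_+^{k-1}$, symmetric in the coordinates of $\mathbf y$, such that:
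\begin{enumhypos}
\item (continuity) for fixed $x$ and $\mathbf y$, the function $s\mapsto\tau_s(x;\mathbf y)$ is continuous on $S(\Mo)$;
\item (balance) $\sum_{i=1}^k\tau_s(x_i;\mathbf x_{-i})=0$ for all $s$ and all $\mathbf x\in\R_+^k$;
\item (equality) for all $\mu\in\Mo$ and $\mu$-almost all $x$, the following integral exists and
\[ \int\tau_{S(\mu)}(x;\mathbf y)\dd\mu^{\otimes(k-1)}(\mathbf y)=x-m_\mu. \]
\end{enumhypos}
The \emph{cost} of the scheme at $\mu\in\Mo$ is
\[ C(\mu):=\frac{\Exp|\tau_{S(\mu)}(X;\mathbf Y)|}{2m_\mu},\qquad (X,\mathbf Y)\sim\mu^{\otimes k}. \]
\end{definition}

The vector $S(\mu)$ is what is published; for $d=0$ it is constant. The number $\tau_s(x;\mathbf y)$ is paid by a person of wealth $x$ who meets people of wealths $\mathbf y$, a negative payment being a receipt. Nothing is asked of the rule when $\mu$ is a Dirac mass, since there is nothing to redistribute.

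\paragraph{Finite case.} Let $\mu$ be the empirical measure of $n$ wealths. Let every $k$-tuple of people (repetitions allowed) meet once, each member paying $\tau_{S(\mu)}/(kn^{k-1})$, computed from the initial wealths. By balance, no meeting needs outside money. By equality, everybody ends up with $m_\mu$. The total amount taken, divided by the total wealth, is $C(\mu)$. The same person may pay in one meeting and receive in another, and this is the only source of waste.

\paragraph{Elementary properties.}
\begin{itemize}
\item By balance and symmetry,
\begin{equation}\label{eq_single}
\tau_s(x;x,\dots,x)=0,\qquad \tau_s(x;y,x,\dots,x)=-\frac{\tau_s(y;x,\dots,x)}{k-1}.
\end{equation}
For $k=2$, balance means that $\tau_s$ is antisymmetric.
\item $C(\mu)\ge H(\mu)$, by Jensen's inequality conditionally on $X$. If equality holds and $x\ne m_\mu$ is an atom of $\mu$, then $(x-m_\mu)\,\tau_{S(\mu)}(x;\mathbf Y)\ge0$ almost surely.
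\item A scheme of type $(k,d)$ gives a scheme of type $(k+1,d)$ with the same $S$ and no greater cost. Indeed, take $\frac1k\sum_{j=1}^k\tau_s(x;\mathbf y_{-j})$ for $\mathbf y\in\R_+^k$. It is balanced because each subcommittee of size $k$ is.
\end{itemize}

Some continuity is needed for $d$ to have a meaning. Without it, several numbers could be published as one by interleaving their digits.

\subsection{The optimal ratio}

Let $\kappa(k,d)$ be the infimum of $\sup_{\mu\in\Mo}C(\mu)/H(\mu)$ over all schemes of type $(k,d)$.

\begin{theorem}\label{thm_main}
For every $k\ge2$,
\[ \kappa(k,0)=2,\qquad \kappa(k,1)=1+\frac1{\lfloor k/2\rfloor},\qquad \kappa(k,d)=1\quad\text{for }d\ge2, \]
and each infimum is reached.
\end{theorem}

The proof is completed in subsection~\ref{subsec_conclusion}. For pairs, we first show that much more can be said.

\section{One statistic: the cost is the Gini index}\label{sec_one}

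The rule $\tau(x;y)=x-y$ uses no statistic, and its cost is $G$. The goal of this section is to prove that publishing one number, even the exact mean, allows no other rule. For a scheme of type $(2,d)$, let
\[ A_s(x,y):=\tau_s(x;y)-(x-y). \]

\begin{lemma}\label{lem_rank}
For every $s\in S(\Mo)$ and every finite $E\subseteq\R_+$, the antisymmetric matrix $A_s^E:=(A_s(x,y))_{x,y\in E}$ has rank at most $d$.
\end{lemma}

\begin{proof}
We may assume that $E$ has at least two points. The distributions with support exactly $E$ form an open simplex $\Delta\subseteq\Mo$, and we see them as vectors of $\R^E$. The equality condition reads
\begin{equation}\label{eq_kernel}
A^E_{S(\nu)}\,\nu=0\qquad(\nu\in\Delta).
\end{equation}

First let $s=S(\nu_0)$ with $\nu_0\in\Delta$, and assume that $A^E_s$ has rank at least $d+1$. Let $Z\subseteq\R^E$ be the hyperplane of vectors with zero sum. We have $\R^E=\R\nu_0\oplus Z$ and $A^E_s\nu_0=0$. Hence $A^E_s$ is injective on some subspace $V\subseteq Z$ of dimension $d+1$. By continuity, $A^E_{S(\nu)}$ is injective on $V$ for all $\nu$ in a small ball $B\subseteq\Delta$ of the affine space $\nu_0+V$.

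If $\nu,\nu'\in B$ and $S(\nu)=S(\nu')$, then \eqref{eq_kernel} gives $A^E_{S(\nu)}(\nu-\nu')=0$, so $\nu=\nu'$. Thus $S$ is a continuous injection of a ball of dimension $d+1$ into $\R^d$. This contradicts Brouwer's theorem on invariance of domain.

Now let $s=S(\mu)$ with any $\mu\in\Mo$. The measure $\mu$ is a $\Wone$ limit of finitely supported measures $\nu_n$ whose supports contain $E$. By the first case, the submatrices $A^E_{S(\nu_n)}$ have rank at most $d$. So does their limit $A^E_s$.
\end{proof}

\begin{theorem}\label{thm_gini}
For every scheme of type $(2,0)$ or $(2,1)$, we have $\tau_s(x;y)=x-y$ for all $s$, $x$ and $y$. In particular, $C(\mu)=G(\mu)$ for all $\mu\in\Mo$.
\end{theorem}

\begin{proof}
If $x\neq y$, the matrix $A_s^{\{x,y\}}$ has determinant $A_s(x,y)^2$, which vanishes by lemma~\ref{lem_rank}. The case $x=y$ is in \eqref{eq_single}.
\end{proof}

Thus $G$ is the share of wealth that has to be moved when payments are bilateral and at most one number is public.

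\section{Two statistics: the cost can be the Hoover index}\label{sec_two}

An antisymmetric matrix can have rank two, so a second statistic leaves some freedom. It is just enough to remove all waste. For $m,h>0$, let
\[ \pi_{m,h}(x;y):=\frac{(x-m)_+(m-y)_+-(y-m)_+(m-x)_+}{mh}. \]
Under this rule, each rich person shares their excess among the poor in proportion to their needs.

\begin{theorem}\label{thm_hoover}
\begin{enumerate}
\item The statistic $S=(m,H)$ and the rule $\pi$ form a scheme of type $(2,2)$ with cost $H$.
\item Conversely, assume that a scheme of type $(2,2)$ satisfies $C=H$ on $\Mo$. Then $\tau_{S(\mu)}=\pi_{m_\mu,H(\mu)}$ for all $\mu\in\Mo$. In particular, on $\Mo$, both $m_\mu$ and $H(\mu)$ are functions of $S(\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Exp(X-m)_+=\Exp(m-X)_+=mH$, we have $\Exp\,\pi_{m,H}(x;X)=x-m$ and $\Exp|\pi_{m,H}(X;X')|=2mH$. This proves the first point. For the second one, fix $\mu\in\Mo$ and write $\tau=\tau_{S(\mu)}$ and $A=A_{S(\mu)}$.

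\step{No payment on the same side of the mean.} Let $x,y\ge m$ and
\[ \nu_\eps:=(1-\eps-2\eps^2)\mu+\eps\delta_0+\eps^2(\delta_x+\delta_y). \]
For small $\eps>0$, the points $x$ and $y$ are atoms of $\nu_\eps$ lying strictly above its mean. As $C(\nu_\eps)=H(\nu_\eps)$, the opposite numbers $\tau_{S(\nu_\eps)}(x;y)$ and $\tau_{S(\nu_\eps)}(y;x)$ are both nonnegative. Letting $\eps\to0$, we get $\tau(x;y)=0$. With $\delta_{2m}$ in place of $\delta_0$, we get the same for $x,y\le m$.

\step{Payments across the mean.} Let $x\ne x'$ lie strictly on one side of $m$, and $y$ strictly on the other side. By lemma~\ref{lem_rank}, the Pfaffian of $A$ on $\{x,x',m,y\}$ vanishes. Using the previous step,
\begin{align*}
0&=A(x,x')A(m,y)-A(x,m)A(x',y)+A(x,y)A(x',m)\\
&=(x-m)\,\tau(x';y)-(x'-m)\,\tau(x;y).
\end{align*}
Hence, for $x>m>y$, the quotient $\tau(x;y)/\bigl((x-m)(m-y)\bigr)$ does not depend on $x$. By antisymmetry, it does not depend on $y$ either. The equality condition shows that it is $1/(mH)$, so $\tau=\pi_{m,H}$.

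Finally, this function determines $m$, which is the only point $y$ such that $\tau(\,\cdot\,;y)$ vanishes identically. It then determines $H$.
\end{proof}

\part{Redistribution by committees with one public statistic}

\section{A scheme built on the Lorenz curve}\label{sec_upper}

Theorem~\ref{thm_gini} does not extend to larger committees. In this section, we build a scheme in which each member pays in proportion to the difference between their wealth and the \emph{median} wealth of the others. The weights are chosen so that the median is, on average, the mean.

Fix an integer $r\ge1$. For $\mu\in\M$, let
\[ D_\mu(p):=m_\mu\,(p-L_\mu(p)),\qquad S_r(\mu):=\int_0^1D_\mu(p)^{r-1}\dd p. \]
The function $D$ is absolutely continuous and concave, with $D(0)=D(1)=0$ and $D'=m-Q$ almost everywhere. The statistic $S_r$ is continuous on $\M$ and positive on $\Mo$, and $S_1=1$.

Recall that the permanent of a square matrix is $\per B=\sum_\sigma\prod_iB_{i,\sigma(i)}$, where $\sigma$ ranges over all permutations. The empty matrix has permanent $1$. For $\mathbf y\in\R_+^{2r-1}$ with ordered coordinates $y_{(1)}\le\dots\le y_{(2r-1)}$, let
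\[ K(\mathbf y):=\frac{(r-1)!}{(2r-1)!}\,\per\bigl(y_{(r+i)}-y_{(j)}\bigr)_{1\le i,j\le r-1}\ \ge0. \]

\begin{lemma}\label{lem_median}
Let $\mu\in\M$ and $\mathbf Y\sim\mu^{\otimes(2r-1)}$. For every Borel function $\varphi\ge0$,
\[ \Exp\bigl[K(\mathbf Y)\,\varphi(Y_{(r)})\bigr]=\int_0^1D(p)^{r-1}\varphi(Q(p))\dd p. \]
\end{lemma}

\begin{proof}
Write $Y_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$, so that $Y_{(i)}=Q(U_{(i)})$. The median $U_{(r)}$ has density $\frac{(2r-1)!}{(r-1)!^2}\,p^{r-1}(1-p)^{r-1}$. Given $U_{(r)}=p$, the $r-1$ lower points and the $r-1$ upper points are, up to their order, independent and uniform on $(0,p)$ and $(p,1)$ respectively.

The order of the rows and columns does not affect a permanent. Hence the permanent is distributed as a sum of $(r-1)!$ products, each of $r-1$ independent factors with expectation
\[ \frac{m(1-L(p))}{1-p}-\frac{mL(p)}{p}=\frac{D(p)}{p(1-p)}. \]
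Integrating with respect to the density of $U_{(r)}$ gives the formula.
\end{proof}

\begin{theorem}\label{thm_upper}
The statistic $S_r$ and the rule
\[ \tau_s(x;\mathbf y):=\frac{K(\mathbf y)}{s}\,(x-y_{(r)}) \]
form a scheme of type $(2r,1)$. For all $\mu\in\Mo$, its cost is
\[ C(\mu)=\Bigl(1+\frac1r\Bigr)\,\frac{\int_0^1(p-L_\mu(p))^{r}\dd p}{\int_0^1(p-L_\mu(p))^{r-1}\dd p}\ <\ \Bigl(1+\frac1r\Bigr)H(\mu). \]
\end{theorem}

\begin{proof}
The rule is continuous in $s>0$. We check the two other conditions, then compute the cost.

\step{Balance.} Let $x_1\le\dots\le x_{2r}$ and $B:=(x_{r+i}-x_j)_{1\le i,j\le r}$. Let $B^{i,j}$ be $B$ without its row $i$ and its column $j$. We omit the common factor $\frac{(r-1)!}{(2r-1)!\,s}$.

If $x_{r+i}$ is removed, the median of the others is $x_r$. So this member pays $B_{i,r}\per B^{i,r}$. Expanding the permanent along the last column, the upper half of the committee pays $\per B$ in total. If $x_j$ is removed, with $j\le r$, the median of the others is $x_{r+1}$. So this member receives $B_{1,j}\per B^{1,j}$. Expanding along the first row, the lower half receives $\per B$ in total.

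\step{Equality.} Since $D$ is bounded and $Q$ is integrable, lemma~\ref{lem_median} gives
\[ \Exp\bigl[K(\mathbf Y)(x-Y_{(r)})\bigr]=\int_0^1D^{r-1}\,(x-m+D')=(x-m)\,S_r(\mu). \]

\step{Cost.} Let $X\sim\mu$. For almost every $p$,
\begin{align*}
\Exp|X-Q(p)|&=\int_0^p(Q(p)-Q(u))\dd u+\int_p^1(Q(u)-Q(p))\dd u\\
&=2D(p)+(1-2p)D'(p).
\end{align*}
By lemma~\ref{lem_median} and an integration by parts,
\[ 2m\,S_r(\mu)\,C(\mu)=\int_0^1D(p)^{r-1}\bigl(2D(p)+(1-2p)D'(p)\bigr)\dd p=\Bigl(2+\frac2r\Bigr)\int_0^1D^r. \]
This is the announced formula. The inequality holds because $0<D\le mH$ on $(0,1)$ and $D$ is not constant there.
\end{proof}

\paragraph{Examples.} For $r=1$, we recover the rule $x-y$ and the first formula of \eqref{eq_known}. For $r=2$, the published number is $mG/2$, and each of the four members pays
\[ \frac{(\text{range of the other three})\times(\text{own wealth}-\text{median of the other three})}{3mG}. \]
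The cost is then less than $\frac32H$. If $\mu$ is uniform on $[0,1]$, the cost is $\frac{r+1}{4r+2}$, which decreases from $G=\frac13$ to $H=\frac14$ as $r$ grows.

\section{No other statistic does better}\label{sec_lower}

\begin{theorem}\label{thm_lower}
Every scheme of type $(k,1)$ satisfies
\[ \sup_{\mu\in\Mo}\frac{C(\mu)}{H(\mu)}\ge1+\frac1{\lfloor k/2\rfloor}. \]
\end{theorem}

We test the scheme on distributions in which almost everybody owns exactly the mean. To avoid routing money through this middle class, the scheme has to make very large payments in rare committees. But a committee that is rare near one Dirac mass may be much less rare near another one, where the same value is published. This conflict produces the number $\lfloor k/2\rfloor$.

\subsection{Behaviour near a Dirac mass}

Let $E\subseteq\R_+$ be finite. The \emph{composition} of a committee with wealths in $E$ is the vector $\alpha\in\N^E$, of sum $k$, that counts its members of each wealth. Let $T_s(\alpha)$ be the largest absolute value of a payment in such a committee under the rule $\tau_s$. For $x\in E$, let
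\[ \lambda_x(s):=\max_{\alpha\,:\,\alpha_x\le k-2}T_s(\alpha)^{1/(k-1-\alpha_x)}. \]

We call $x\in E$ \emph{inner} if $\min E<x<\max E$. A \emph{direction} at an inner point $x$ is a family $\sigma=(\sigma_e)_{e\in E\setminus\{x\}}$ of positive numbers such that
\[ \sum_e\sigma_e(e-x)_+=\sum_e\sigma_e(x-e)_+=1. \]
It defines a \emph{ray} of distributions, for small $t\ge0$:
\[ \mu_t:=\delta_x+t\sum_e\sigma_e(\delta_e-\delta_x). \]
The mean of $\mu_t$ is $x$, and $xH(\mu_t)=t$.

\begin{lemma}\label{lem_ray}
Assume that a scheme of type $(k,d)$ satisfies $C\le(1+w)H$ on $\Mo$, with $w<1$. Fix a ray at $x$. Let $s=S(\mu_t)$ and $\mathbf Y\sim\mu_t^{\otimes(k-1)}$. As $t\to0^+$:
\begin{enumhypos}
\item $\Exp[\tau_s(x;\mathbf Y)_+]=\Exp[\tau_s(x;\mathbf Y)_-]\le(w+o(1))\,t$;
\item $T_s(\alpha)=O\bigl(t^{-(k-1-\alpha_x)}\bigr)$ for every composition $\alpha$;
\item $t\lambda_x(s)$ stays between two positive constants.
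\end{enumhypos}
\end{lemma}

\begin{proof}
Let $X\sim\mu_t$ be independent of $\mathbf Y$. The assumption gives
\begin{equation}\label{eq_budget}
\Exp|\tau_s(X;\mathbf Y)|\le2(1+w)t.
\end{equation}
By the equality condition, the event $X\ne x$ contributes at least $\sum_et\sigma_e|e-x|=2t$ to the left-hand side. Hence $\mu_t(\{x\})\,\Exp|\tau_s(x;\mathbf Y)|\le2wt$. Since $\Exp\,\tau_s(x;\mathbf Y)=0$, this proves (\textit i).

A given $k$-tuple with composition $\alpha$ has probability of exact order $t^{k-\alpha_x}$. So \eqref{eq_budget} implies (\textit{ii}), and the upper bound in (\textit{iii}) follows.

Assume that $t\lambda_x(s)\to0$ along some sequence $t\to0$. Then $T_s(\alpha)\,t^{k-1-\alpha_x}\to0$ whenever $\alpha_x\le k-2$. For $e\ne x$, the committee $(e,\mathbf Y)$ has composition $\alpha$ with probability $O(t^{k-1-\alpha_x})$. Hence
\[ e-x=\Exp\,\tau_s(e;\mathbf Y)=\mu_t(\{x\})^{k-1}\,\tau_s(e;x,\dots,x)+o(1), \]
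and $\tau_s(e;x,\dots,x)\to e-x$. Now keep only the outcomes in which exactly one coordinate of $\mathbf Y$ differs from $x$. By \eqref{eq_single},
\[ \Exp|\tau_s(x;\mathbf Y)|\ge\mu_t(\{x\})^{k-2}\sum_et\sigma_e\,|\tau_s(e;x,\dots,x)|=(2+o(1))\,t. \]
This contradicts (\textit i), because $w<1$.
\end{proof}

\begin{corollary}\label{cor_detect}
If a scheme of type $(k,d)$ satisfies $\sup C/H<2$, then $S(\delta_x)\notin S(\Mo)$ for all $x>0$.
\end{corollary}

\begin{proof}
Take $E=\{0,x,2x\}$ and the ray at $x$. If $S(\delta_x)\in S(\Mo)$, the continuity condition keeps $\lambda_x(S(\mu_t))$ bounded as $t\to0$. This contradicts lemma~\ref{lem_ray}~(\textit{iii}).
\end{proof}

So a scheme can beat the factor $2$ only if what it publishes tells perfect equality apart from every other distribution, as an inequality index does.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of theorem~\ref{thm_lower}]
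Let $r:=\lfloor k/2\rfloor$. Assume that $C\le(1+w)H$ on $\Mo$, with $0<w<1/r$. Choose $\rho>1$ and $\eps>0$ such that
\begin{equation}\label{eq_margin}
rw\rho^k<1-2\eps.
\end{equation}

\step{Normalizing the statistic.} The set $\Mo$ is convex and dense in $\M$. Hence $S(\Mo)$ is an interval, and its closure contains every $S(\delta_x)$, $x>0$. By corollary~\ref{cor_detect}, $S(\delta_x)$ is an endpoint of this interval and does not belong to it. As $x\mapsto S(\delta_x)$ is continuous, it is the same endpoint for all $x$. After a translation and possibly a change of sign, we may assume that $S=0$ on Dirac masses and $S>0$ on $\Mo$.

\step{Choosing rays and levels.} Let $N:=2k^2+3$ and $E:=\{1,\dots,N\}$. For each triple $y<x<z$ in $E$, consider the direction at $x$ such that $\sigma_e=\eps/N^2$ for $e\notin\{x,y,z\}$. The two remaining weights are determined by the definition of a direction, and they satisfy
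\begin{equation}\label{eq_uv}
u:=\sigma_z(z-x)\in[1-\eps,1],\qquad v:=\sigma_y(x-y)\in[1-\eps,1].
\end{equation}
We obtain finitely many rays, and at least one at each inner point.

On each ray, $t\mapsto S(\mu_t)$ is continuous, zero at $0$ and positive afterwards. So it takes every small value $s>0$, and the first time it does so tends to $0$ with $s$. We apply lemma~\ref{lem_ray} at these times.

A function of one real variable has at most countably many local maximum values, since each of them is its maximum over an interval with rational endpoints. From now on, $s$ tends to $0$ along a sequence of positive numbers which are \emph{not local maximum values} of $t\mapsto S(\mu_t)$ on any of our rays.

\step{Three points with comparable scales.} Let $\overline T_s:=\max_\alpha T_s(\alpha)$. By lemma~\ref{lem_ray}, for every inner point $x$, we have $\lambda_x(s)\to\infty$, and $T_s(\alpha)=O(1)$ if $\alpha_x\ge k-1$. Hence $\overline T_s\to\infty$, and for small $s$ this maximum is reached at a composition with $\alpha_x\le k-2$. It follows that
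\[ \lambda_x(s)=\overline T_s^{\,\theta_x}\qquad\text{for some }\theta_x\in[1/k,1]. \]
There are $2k^2+1$ inner points. So three of them, $y<x<z$, have exponents within $1/k^2$ of each other. As $1/k^2\le\theta_x/k$,
\begin{equation}\label{eq_scales}
\max\bigl(\lambda_y(s),\lambda_z(s)\bigr)\le\lambda_x(s)^{1+1/k}.
\end{equation}
Passing to a subsequence, we may assume that the triple does not depend on $s$. In the rest of the proof, we work on the ray associated with this triple, and $t$ is the first time at which $S(\mu_t)=s$.

\step{Committees with a majority at $y$ or $z$ are negligible.} Let $\alpha$ be a composition with $\alpha_x\ge1$ and $\alpha_z>r$, and let $j:=k-1-\alpha_z\ge0$. Then $T_s(\alpha)=O(\lambda_z(s)^j)$: this is the definition of $\lambda_z$ if $j\ge1$, and the bound $O(1)$ above if $j=0$. By \eqref{eq_scales} and lemma~\ref{lem_ray}~(\textit{iii}), $T_s(\alpha)=O(t^{-j-j/k})$.

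Since $\alpha_z>k/2$, we have $\alpha_x<\alpha_z$, that is, $k-1-\alpha_x\ge j+1$. Therefore
\begin{equation}\label{eq_negligible}
T_s(\alpha)\,t^{k-1-\alpha_x}=O(t^{1-j/k})=o(1).
\end{equation}
The same holds if $\alpha_x\ge1$ and $\alpha_y>r$.

\step{The equality condition around the ray.} For $(a,b,c)$ in the cube $\Gamma:=[0,\rho]^3$, define $\nu=\nu_{a,b,c}$ from $\mu_t$ as follows. Multiply the mass at $z$ by $a$, the mass at $y$ by $b$, and the masses outside $\{x,y,z\}$ by $c$. Then put the remaining mass at $x$; it is positive for small $t$. Thus $\nu_{0,0,0}=\delta_x$ and $\nu_{a,a,a}=\mu_{at}$. Keeping the same $s$, let
\[ \Phi(a,b,c):=\frac1t\left(m_\nu-x+\int\tau_s(x;\mathbf y)\dd\nu^{\otimes(k-1)}(\mathbf y)\right). \]
We have $\Phi(0,0,0)=0$ by \eqref{eq_single}. Moreover, by the equality condition at the atom $x$,
\begin{equation}\label{eq_level}
S(\nu_{a,b,c})=s\ \Longrightarrow\ \Phi(a,b,c)=0.
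\end{equation}

Let $\mathbf Y\sim\mu_t^{\otimes(k-1)}$. For every composition with $\alpha_x\ge1$, set
\[ \gamma_\alpha:=\frac1t\,\Exp\bigl[\tau_s(x;\mathbf Y)\,\mathbf 1_{((x,\mathbf Y)\text{ has composition }\alpha)}\bigr],\qquad \alpha_*:=k-\alpha_x-\alpha_y-\alpha_z. \]
With $\chi:=\nu(\{x\})/\mu_t(\{x\})$, a change of measure gives
\[ \Phi(a,b,c)=ua-vb+(v-u)c+\sum_\alpha\gamma_\alpha\,a^{\alpha_z}b^{\alpha_y}c^{\alpha_*}\chi^{\alpha_x-1}. \]
We know three things about this sum as $s\to0$:
\begin{itemize}
\item Both $\sum_\alpha(\gamma_\alpha)_+$ and $\sum_\alpha(\gamma_\alpha)_-$ are at most $w+o(1)$, by lemma~\ref{lem_ray}~(\textit i).
\item We have $\gamma_\alpha=O(T_s(\alpha)\,t^{k-1-\alpha_x})$. By \eqref{eq_negligible}, $\gamma_\alpha\to0$ unless $\alpha_y\le r$ and $\alpha_z\le r$.
\item The function $\chi$ is affine in $(a,b,c)$ and tends to $1$ in $\mathcal C^1(\Gamma)$.
\end{itemize}
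Hence, by \eqref{eq_uv} and \eqref{eq_margin}, for small $s$ and uniformly on $\Gamma$,
\begin{align*}
\min\bigl(\partial_a\Phi,\,-\partial_b\Phi\bigr)&\ge1-\eps-rw\rho^k-o(1)>0,\\
\min\bigl(\Phi(\rho,0,c),\,-\Phi(0,\rho,c)\bigr)&\ge\rho(1-2\eps)-w\rho^k-o(1)>0.
\end{align*}

\step{The contradiction.} Fix such an $s$. The set $\Gamma_+:=\{\Phi>0\}$ is path-connected. Indeed, from any of its points we can increase $a$ to $\rho$, decrease $b$ to $0$ and then move $c$ freely, without leaving $\Gamma_+$. By \eqref{eq_level}, the continuous function $S(\nu_{a,b,c})-s$ does not vanish on $\Gamma_+$, so it has a constant sign there. But $\Gamma_+$ contains $(a,0,0)$ for all $a\in(0,\rho]$, and $S(\nu_{a,0,0})\to0$ as $a\to0$. Thus $S(\nu_{a,b,c})<s$ on $\Gamma_+$.

Exchanging the roles of $a$ and $b$, the same holds on $\Gamma_-:=\{\Phi<0\}$. As $\Phi$ is strictly increasing in $a$, the set $\Gamma_+\cup\Gamma_-$ is dense in $\Gamma$. Hence $S(\nu_{a,b,c})\le s$ on the whole cube. In particular,
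\[ S(\mu_{at})\le s=S(\mu_t)\qquad\text{for all }a\in[0,\rho]. \]
Since $\rho>1$, the number $s$ is a local maximum value of $S$ along the ray. This contradicts the choice of $s$.
\end{proof}

\subsection{Conclusion}\label{subsec_conclusion}

\begin{proof}[Proof of theorem~\ref{thm_main}]
Recall that committees can be enlarged without increasing the cost. For $d=0$, the rule $x-y$ has cost $G<2H$, and corollary~\ref{cor_detect} excludes any ratio below $2$. For $d=1$, apply theorem~\ref{thm_upper} with $r=\lfloor k/2\rfloor$, and theorem~\ref{thm_lower}. For $d\ge2$, apply the first point of theorem~\ref{thm_hoover}, with constant extra statistics, and the bound $C\ge H$.
\end{proof}

\section{Publishing the mean}\label{sec_mean}

The most obvious number to publish is the mean, since it tells everybody their target. By corollary~\ref{cor_detect}, it never brings the worst-case ratio below $2$. It does help when $H$ is not small, and we can compute by how much. For $k=2$, the following result reduces to the sharp bound $2h-h^2$ of \cite[proposition~4.2]{Mel24}.

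\begin{theorem}\label{thm_mean}
Let $k\ge2$, and consider the schemes of type $(k,1)$ with $S(\mu)=m_\mu$.
\begin{enumerate}
\item One of them satisfies, on $\Mo$,
\[ C\le H+(G-H)(1-H)^{k-2}<H+H(1-H)^{k-1}. \]
\item All of them satisfy, for every $h\in(0,1)$,
\[ \sup\{C(\mu):H(\mu)=h\}\ge h+h(1-h)^{k-1}. \]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Construction.} The rule $\pi_{m,H}=\pi_{m,1}/H$ is not available, because $H$ is unknown. We use $k-2$ members as witnesses to estimate the first terms of the series $1/H=\sum_j(1-H)^j$. Let $W_j:=\prod_{i=1}^j\min(z_i/m,1)$, with $W_0=1$, and
\[ f_m(x,y,z_1,\dots,z_{k-2}):=\pi_{m,1}(x;y)\sum_{j=0}^{k-3}W_j+(x-y)\,W_{k-2}. \]
Let $\tau_m$ be the average of $f_m$ over the permutations of its last $k-1$ arguments. It is continuous in $m$. It is balanced, since $f_m$ is antisymmetric in $(x,y)$.

If the $z_i$ are independent with distribution $\mu$, then $\Exp W_j=(1-H)^j$. Hence the integral of $f_m$ in its last $k-1$ arguments is
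\[ (x-m)\Bigl(H\sum_{j=0}^{k-3}(1-H)^j+(1-H)^{k-2}\Bigr)=x-m, \]
which is the equality condition. As $\Exp|\pi_{m,1}(X;X')|=2mH^2$, the triangle inequality gives
\[ C\le H^2\sum_{j=0}^{k-3}(1-H)^j+G\,(1-H)^{k-2}=H+(G-H)(1-H)^{k-2}. \]
The strict inequality of the statement follows from \eqref{eq_known}.

\step{Lower bound.} We use the three-group distributions of \cite[proof of proposition~4.2]{Mel24}. For $0<\eps<1-h$, let
\[ \mu:=h\,\delta_0+q\,\delta_1+\eps\,\delta_{1+h/\eps},\qquad q:=1-h-\eps. \]
Then $m_\mu=1$ and $H(\mu)=h$. All the measures $(1-t)\delta_1+t\mu$ have mean $1$, so they share the rule $\tau_1$. Letting $t\to0$ in their equality condition, we get $\tau_1(e;1,\dots,1)=e-1$ for both atoms $e\ne1$.

Let $\mathbf Y\sim\mu^{\otimes(k-1)}$. By \eqref{eq_single}, the outcomes with exactly one coordinate different from $1$ give $\Exp|\tau_1(1;\mathbf Y)|\ge2hq^{k-2}$. The people of wealth $1$ thus contribute at least $2hq^{k-1}$ to $2C(\mu)$, and the others contribute at least $2h$. Hence $C(\mu)\ge h+hq^{k-1}$, and we let $\eps\to0$.
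\end{proof}

\paragraph{Open question.} For $k\ge4$, the scheme of section~\ref{sec_upper} has a better guarantee than any scheme based on the mean when $h$ is small. When $h$ is close to $1$, the guarantee of theorem~\ref{thm_mean} is the better of the two. What is the least value of $\sup\{C(\mu):H(\mu)=h\}$ over all schemes of type $(k,1)$? We know it only for $k=2$, where it is $2h-h^2$.

\begin{thebibliography}{VSQ26}
\bibitem[Abe80]{Abe80} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{Journal of the ACM} 27 (1980), 384--392.
\bibitem[Cha88]{Cha88} S.~R. Chakravarty. Extended Gini indices of inequality. \emph{International Economic Review} 29 (1988), 147--156.
\bibitem[Hal46]{Hal46} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17 (1946), 34--43.
\bibitem[Hur77]{Hur77} L.~Hurwicz. On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In K.~J. Arrow and L.~Hurwicz (eds.), \emph{Studies in Resource Allocation Processes}. Cambridge University Press, 1977.
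\bibitem[Jor82]{Jor82} J.~S. Jordan. The competitive allocation process is informationally efficient uniquely. \emph{Journal of Economic Theory} 28 (1982), 1--18.
\bibitem[Lah51]{Lah51} D.~B. Lahiri. A method of sample selection providing unbiased ratio estimates. \emph{Bulletin of the International Statistical Institute} 33 (1951), 133--140.
\bibitem[Mel24]{Mel24} V.~Melot. Alternate definitions of Gini, Hoover and Lorenz measures of inequalities and convergence with respect to the Wasserstein $\Wone$ metric. arXiv:2409.12502, 2024.
\bibitem[MR74]{MR74} K.~Mount and S.~Reiter. The informational size of message spaces. \emph{Journal of Economic Theory} 8 (1974), 161--192.
\bibitem[Pya76]{Pya76} G.~Pyatt. On the interpretation and disaggregation of Gini coefficients. \emph{The Economic Journal} 86 (1976), 243--255.
\bibitem[VB81]{VB81} L.~G. Valiant and G.~J. Brebner. Universal schemes for parallel communication. In \emph{Proceedings of the 13th ACM Symposium on Theory of Computing} (1981), 263--277.
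\bibitem[VSQ26]{VSQ26} R.~Vila, H.~Saulo and F.~Quintino. Unifying the Hoover and Gini indices: analytical, bias, and computational aspects. arXiv:2603.26166, 2026.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Relation with earlier work}\label{app_history}

\paragraph{Interpretations of the indexes.} Pyatt \cite{Pya76} describes $mG$ as the expected gain of a person who may take the income of a random other person when it is higher. The fact that the rule $x-y$ costs $G$ is the same computation, and we do not claim it. The content of theorem~\ref{thm_gini} is that this cost cannot be avoided with one statistic. Losing a factor $2$ by sending everything through uniformly chosen intermediaries is also familiar from oblivious routing, which goes back to \cite{VB81}.

Families of indexes joining $G$ to $H$ are known. The $\mathrm L^r$ norms of $p-L(p)$ are, up to normalization, indexes of Chakravarty \cite{Cha88}. More recently, \cite{VSQ26} introduces a one-parameter family containing both $G$ and $H$ and studies its estimation. To our knowledge, neither family has been obtained from a problem of optimal redistribution.

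\paragraph{Dimension of messages.} Lemma~\ref{lem_rank} follows the pattern of \cite{Hur77,MR74}: one finds a family of environments on which the message has to be injective, and compares dimensions. Rank conditions play a similar role in \cite{Abe80}. The second point of theorem~\ref{thm_hoover} is in the spirit of Jordan's uniqueness theorem for the competitive mechanism \cite{Jor82}. These works ask how much communication is needed to realize a given outcome. Here the outcome can be realized with no public message, and we ask how much of the cost a message can save.

\paragraph{Unbiased estimation.} The equality condition says that $\tau_s(x;\,\cdot\,)$ is an unbiased estimator of $x-m$ on a level set of $S$. For $d=0$, theorem~\ref{thm_gini} is therefore an instance of the uniqueness of symmetric unbiased estimators \cite{Hal46}. Weighting samples by a kernel whose expectation is known, as in section~\ref{sec_upper}, is the device by which Lahiri \cite{Lah51} removes the bias of ratio estimators. Estimating an inverse through a geometric series, as in section~\ref{sec_mean}, is standard. The additional constraint in our problem is that the $k$ estimators of a committee must sum to zero.

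\end{document}
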